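# Joint Gradient Flow Learns Gaussian Multi-Index Models from Almost Every Initialization, at Every Ratio of Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the population gradient flow that trains the link function and the projection of a Gaussian multi-index model at the same time. For general targets, global convergence was known when the link is fitted infinitely faster than the projection, or when there is a single index. We prove it for any number of indices and every ratio of the two learning rates: from almost every initial link and projection, the flow converges to a global minimum, and the excess loss decays exponentially. This holds for every square-integrable target when the link is a polynomial of bounded degree, and for every target with geometrically decaying Hermite coefficients when the link ranges over $L^2$. The loss has degenerate saddle points, to which strict-saddle theorems do not apply. We exclude them by means of an invariant, the rank of a matrix that shadows the student–teacher overlap. Our second result is quantitative. Once the ratio exceeds a dimension-free constant, a target of leap exponent $s$ in dimension $d$ is learned in time $O(d^{s-1}+\log d)$, from an arbitrary initial link.

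## 1. Introduction

A common explanation for the success of neural networks is that they find a few relevant directions in high-dimensional data while fitting a predictor on those directions. The standard model of this mechanism is Gaussian multi-index regression [6]. The label is an unknown *link* function of an unknown low-dimensional projection of a Gaussian input, and the learner must recover both.

The difficulty is that the two unknowns interact. The projection moves according to the current link, while the link receives signal only along the directions already found. Most analyses remove this interaction. They fix the link [3, 20], train the layers in separate stages [1, 10, 11], or separate their timescales [4]. Others rely on special structure in the target, such as a decomposition along orthogonal directions [21].

The most complete result for general targets is due to Bietti, Bruna and Pillaud-Vivien [5]. They refit the link exactly at every instant and prove that the resulting flow recovers the hidden subspace, in a time of order $d^{s-1}$ for leap exponent $s\ge2$. The flow in which both unknowns move at finite speed was analyzed by Pillaud-Vivien and Schertzer [18] for a single index. A kernel version is studied in [16] under a symmetry assumption on the target. These arguments do not extend directly to several indices and general targets. The overlap between student and teacher is then a matrix, and a link that lags behind it can make it singular. Nor can one appeal to the avoidance of strict saddles [15], since the loss has in general a continuum of saddles with nonnegative Hessian. Degenerate saddles can attract open sets, as the origin does for $x^3+y^2$.

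We therefore ask: *does the joint gradient flow learn a general multi-index model without any separation of timescales?*

We show that it does, for every ratio of learning rates and almost every initialization (Theorem 2.5). The initial link may be large and unrelated to the target, and the student may have more indices than the teacher. As in the analysis of linear networks in [8], we first obtain convergence to a critical point from Łojasiewicz's inequality. We then sort the critical points by a rank and measure the basin of each class.

The new step concerns the degenerate saddles. Along a trajectory converging to one of them, we construct a *shadow* of the overlap matrix. The shadow is exponentially close to the overlap, its rank is constant, and its nonzero singular values stay away from zero. It follows that a singular value of the overlap can tend to zero only exponentially fast. The linearized flow is neutral in the corresponding direction, so such a rate is possible only on a null set. Rank conservation plays a related role for balanced linear networks in [2]. Here the rank of the overlap itself is not conserved.

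The shadow also gives a learning time (Theorem 2.6). A constant ratio of learning rates, independent of $d$, already achieves the time obtained in [5] for an infinite ratio. Compared with [18], we allow any number of indices. In exchange, we assume more regularity of the target in the nonparametric case, and our time bound needs a lower bound on the ratio.

*Structure of the paper.* Section 2 defines the flow, proves convergence to critical points and states the main results. Section 3 describes the critical points. Section 4 constructs the shadow. Sections 5 and 6 prove the two theorems.

*Notations.* We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$, and $H^1$ for the functions of $L^2(\gamma_n)$ whose gradient is square-integrable. The Stiefel manifold is $\mathrm{St}(d,r)=\{W\in\mathbb R^{d\times r}:W^\top W=I\}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For functions, $\|\cdot\|$ is the $L^2$ norm. A vector of $n$ functions is identified with the $n\times\infty$ matrix of its Hermite coefficients, so that $AB^\top$ is a matrix of inner products. A dot denotes a time derivative, and $0^0=1$.

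## 2. System Model and Main Results

### 2.1. Problem Setup

Let $1\le q\le r\le d$, $W_*\in\mathrm{St}(d,q)$ and $f_*\in L^2(\gamma_q)$. Fix $p\in\{1,2,\dots,\infty\}$, and let $\mathcal H\subset L^2(\gamma_r)$ be the closed span of the polynomials of degree at most $p$. On the state space $\mathcal X=\mathcal H\times\mathrm{St}(d,r)$ we consider
$$
L(f,W)=\tfrac12\,\mathbb E_{x\sim\gamma_d}\big(f(W^\top x)-f_*(W_*^\top x)\big)^2 .
$$

**Definition 2.1 (Joint Gradient Flow).** The joint gradient flow with learning-rate ratio $\lambda>0$ is
$$
\dot f=-\lambda\nabla_fL,\qquad \dot W=-\nabla_WL, \tag{JGF}
$$
where $\nabla_f$ is the $L^2$ gradient and $\nabla_W$ is the Riemannian gradient for the Frobenius metric.

This is the gradient flow of $L$ for the metric $\lambda^{-1}\|\delta f\|^2+\|\delta W\|_F^2$. The flow of [18] is the case $q=r=1$, $\lambda=1$, and that of [5] corresponds to $\lambda=\infty$.

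Expand $f_*=\sum_k\langle T_k,\mathbf H_k\rangle$ in Hermite tensors, with $T_k$ symmetric and the normalization $\|f_*\|^2=\sum_k\|T_k\|_F^2$.

**Assumption 1 (Intrinsic Dimension).** For every unit vector $v\in\mathbb R^q$, $\partial_vf_*\neq0$.

**Assumption 2 (Tempered Target).** $T_k=0$ for $k>p$, and $\sum_k\varrho^{2k}\|T_k\|_F^2<\infty$ for some $\varrho>1$.

Both assumptions are in force throughout.

**Remark 1.** Assumption 1 only says that $q$ is minimal. If $p<\infty$, Assumption 2 costs nothing either. Indeed, replacing any $f_*\in L^2$ by its Hermite truncation at degree $p$ changes $L$ by a constant, and one then lowers $q$ if necessary. (If the truncation is constant, the flow is linear and converges trivially.) For $p=\infty$, Assumption 2 is the tempered class of [5].

We use the following Hermite calculus, for which see [5]. Define the *overlap* and its Gram matrix by
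$$
M=W^\top W_*\in\mathbb R^{r\times q},\qquad Q=M^\top M,
$$
and let $1\ge\sigma_1\ge\dots\ge\sigma_q\ge0$ be the singular values of $M$. The conditional expectation
$$
\mathsf A_M\phi(z)=\mathbb E\big[\phi(W_*^\top x)\mid W^\top x=z\big]
$$
is a contraction that acts on the coefficient tensor of degree $k$ as $M^{\otimes k}$. Put
$$
u=\mathsf A_Mf_*,\qquad Y=\mathsf A_M\nabla f_*,\qquad g=\|\nabla f_*\|_F>0 .
$$
Thus $u$ is the best link for the current projection, $Y$ is a $q\times\infty$ matrix, and $\|Y\|\le g$. By Assumption 2, the power series defining $u\in H^1$ and $Y$ are analytic in $M$ on $\{\|M\|<\varrho\}$. Termwise differentiation gives, for $f\in H^1$,
$$
\nabla u=MY,\qquad D:=\frac{\partial}{\partial M}\langle f,u\rangle=(\nabla f)\,Y^\top . \tag{1}
$$

For an orthonormal basis $V=(v_1,\dots,v_q)$ and $\beta\in\mathbb N^q$, let $\hat f_\beta(V)$ be the coefficient of $f_*$ on $\prod_ih_{\beta_i}(v_i^\top z)$, where the $h_k$ are the orthonormal Hermite polynomials. If $V$ is a basis of right singular vectors of $M$, then
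$$
L=\tfrac12\|f-u\|^2+\ell(W),\qquad \ell=\tfrac12\sum_\beta(1-\sigma^{2\beta})\hat f_\beta(V)^2, \tag{2}
$$
$$
|Y^\top v_i|^2=y_i(\sigma,V):=\sum_{\beta:\,\beta_i\ge1}\beta_i\,\sigma^{2(\beta-e_i)}\hat f_\beta(V)^2 . \tag{3}
$$

With this notation, (JGF) reads
$$
\dot f=\lambda(u-f),\qquad \dot W=W_*D^\top-\tfrac12W(MD^\top+DM^\top). \tag{4}
$$
The vector field is analytic on $\mathcal X$ and Lipschitz on bounded sets. The link $f(t)$ is a convex combination of $f_0$ and past values of $u$. Hence solutions exist for all $t\ge0$, and if $f_0\in H^1$ then $\|\nabla f(t)\|_F\le\max(\|\nabla f_0\|_F,g)$. Moreover,
$$
-\dot L=\lambda\|f-u\|^2+\|\dot W\|_F^2,\qquad\text{so that}\qquad\int_0^\infty\|\dot M\|_F^2\,dt\le L(0). \tag{5}
$$

The letters $C,c$ denote positive constants that may depend on $f_*$, $r$, $\lambda$ and a bound on $\|f_0\|_{H^1}$. They do not depend on $d$, except in the qualitative arguments of Proposition 2.3 and Section 5.

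### 2.2. Convergence Analysis

By (2), $\nabla_WL=\nabla\ell+O(\|f-u\|)$. Together with (5), this gives
$$
-\dot L\ge c\big(\|f-u\|^2+\|\nabla\ell\|_F^2\big). \tag{6}
$$

**Theorem 2.2 (Łojasiewicz's Inequality [17]).** *Let $\ell$ be real analytic on a compact analytic Riemannian manifold, and let $\ell_0\in\mathbb R$. There are $\vartheta\in[\frac12,1)$ and $C$ such that $|\ell-\ell_0|^\vartheta\le C\|\nabla\ell\|$ wherever $|\ell-\ell_0|$ is small enough.*

**Proposition 2.3 (Convergence to Critical Points).** *Every trajectory of (JGF) converges in $\mathcal X$ to a critical point of $L$.*

*Proof.* We have $\frac{d}{dt}(f-u)=-\lambda(f-u)-\dot u$, and $\|\dot u\|$ is square-integrable by (5). Hence $f-u\to0$, and $\ell$ tends to the limit $L_\infty$ of $L$. By (2), Theorem 2.2 and (6), for large $t$,
$$
(L-L_\infty)^\vartheta\le\|f-u\|^{2\vartheta}+|\ell-L_\infty|^\vartheta\le C(-\dot L)^{1/2}.
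$$
The speed of the trajectory is $(-\dot L)^{1/2}$. As long as $L>L_\infty$, it is therefore at most $-C\frac d{dt}(L-L_\infty)^{1-\vartheta}$. If $L$ reaches $L_\infty$, the trajectory is stationary from then on. In both cases the length is finite, and the limit is an equilibrium. ∎

**Proposition 2.4 (Exponential Decay).** *At every point,*
$$
\|\nabla\ell\|_F^2\ge\sum_{i=1}^q\sigma_i^2(1-\sigma_i^2)\,y_i^2 . \tag{7}
$$
*Moreover, $\dot L\le-cL$ whenever $\sigma_q\ge\frac12$.*

*Proof.* Setting $f=u$ in (1) and (4) gives $-\nabla\ell=(I-WW^\top)W_*YY^\top M^\top$. Hence
$$
\|\nabla\ell\|_F=\|MYY^\top(I-Q)^{1/2}\|_F .
$$
Keeping only the diagonal entries of this matrix, in the singular bases of $M$, yields (7).

If $\sigma_q\ge\frac12$, then $y_i\ge\sum_\beta\beta_i4^{-|\beta|}\hat f_\beta(V)^2$. This sum is continuous in $V$ and positive by Assumption 1, so $y_i\ge c$. On the other hand, $1-\sigma^{2\beta}\le\sum_i\beta_i(1-\sigma_i^2)$ gives $\ell\le\frac{g^2}2\sum_i(1-\sigma_i^2)$. Thus $\|\nabla\ell\|_F^2\ge c\ell$, and we conclude with (2) and (6). ∎

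### 2.3. Main Results

A probability law on $\mathcal X$ is called *admissible* if $f_0\in H^1$ almost surely and the following holds for every $n$: conditionally on the Hermite coefficients of $f_0$ of degree greater than $n$, the remaining coefficients and $W_0$ have a joint density. For $p<\infty$, every law with a density is admissible. For $p=\infty$, one may take $W_0$ uniform and independent coefficients with densities and sufficient decay, as in [18].

**Theorem 2.5 (Global Convergence).** *Let $\lambda>0$ and draw $(f_0,W_0)$ from an admissible law. Almost surely, (JGF) converges to a point $(f_\infty,W_\infty)$ with*
$$
L(f_\infty,W_\infty)=0,\qquad \operatorname{span}W_*\subset\operatorname{span}W_\infty,
$$
*and $L(t)=O(e^{-ct})$.*

The *leap exponent* of $f_*$ is
$$
s=\max_{V,\ 0\le j<q}\ \min\big\{|\beta|_{>j}\ :\ |\beta|_{>j}\ge1,\ \hat f_\beta(V)\ne0\big\},\qquad|\beta|_{>j}=\beta_{j+1}+\dots+\beta_q .
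$$
This is the isotropic leap of [1, 5], written as a maximum over subspaces in the manner of [9]. Each minimum is finite by Assumption 1. The coefficients are continuous in $V$, which ranges over a compact set. Hence $s<\infty$, and there is a constant $B$ such that for all $V$ and $j<q$, some $\beta$ satisfies
$$
1\le|\beta|_{>j}\le s,\qquad|\beta|\le B,\qquad|\hat f_\beta(V)|\ge1/B. \tag{8}
$$

**Theorem 2.6 (Learning Time).** *Fix any $f_0\in\mathcal H\cap H^1$. There is $\lambda_0$, depending only on $f_*$, $r$ and a bound on $\|f_0\|_{H^1}$, with the following property. Let $\lambda\ge\lambda_0$, $d\ge2(r+q+1)$ and $\delta\in(0,1)$, and let $W_0$ be uniform on $\mathrm{St}(d,r)$.*

*i) With probability at least $1-\delta$, for all $t\ge0$,*
$$
L(t)\le L(0)\,e^{-c(t-T)},\qquad T=C\Big((d/\delta^2)^{s-1}+\log(d/\delta)\Big).
$$

*ii) Suppose that $s\ge2$, that $T_1=\dots=T_{s-1}=0$, and that $\delta d\ge C$. With probability at least $1-\delta$, one has $L(t)\ge\frac14\operatorname{Var}f_*$ for all $t\le c(\delta d)^{s-1}$.*

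**Remark 2.** Multiplying $f_*$ and $f_0$ by $\alpha$ is equivalent, after a change of time, to replacing $\lambda$ by $\lambda/\alpha^2$. Theorem 2.6 therefore covers equal learning rates, once the labels and the initial link are scaled by a factor independent of $d$.

## 3. Study of Critical Points

### 3.1. First-Order Conditions

**Lemma 3.1 (Critical Points).** *At a critical point, $f=u$, and $Y^\top v_i=0$ whenever $0<\sigma_i<1$. If moreover $\operatorname{rank}M=q$, then $Q=I$ and $L=0$.*

*Proof.* Equation (4) gives $f=u$, and then $\nabla\ell=0$. The second claim follows from (3) and (7). If all $\sigma_i$ are positive, then all $y_i$ are positive by (3) and Assumption 1. So all $\sigma_i$ equal one, and $L=0$ by (2). ∎

### 3.2. Analysis of the Hessian

At a critical point, let $\mathsf H$ be the Hessian of $L$, viewed as a self-adjoint operator for the metric of the flow. By (4), $\mathsf H-\lambda I$ has finite rank. Hence the spectrum of $\mathsf H$ is a finite set of eigenvalues, and the nonpositive ones have finite multiplicity.

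We divide the critical points with $\operatorname{rank}M<q$ into classes. The class $\mathrm{Crit}_-$ consists of those at which $\mathsf H$ has a negative eigenvalue. For $0\le k<q$, the class $\mathrm{Crit}_k$ consists of those with $\mathsf H\succeq0$ and $\operatorname{rank}M=k$.

**Proposition 3.2 (Degenerate Saddles).** *Let $\theta\in\mathrm{Crit}_k$.*

*i) At $\theta$, one has $Y^\top(I-Q)=0$.*

*ii) There is a smooth function $h$ on $\mathcal X$ such that $|h|\le\sigma_{k+1}$ everywhere and $dh(\theta)$ does not vanish identically on $\ker\mathsf H$.*

*Proof.* Write $\theta=(f,W)$. Take unit vectors $v\in\ker M$ and $e\in\ker M^\top$, which exist because $k<q\le r$. The vector $W_*v$ is orthogonal to the columns of $W$, so the curve
$$
W_\alpha=W+\big((\cos\alpha-1)We+\sin\alpha\,W_*v\big)e^\top
$$
lies in $\mathrm{St}(d,r)$. Its overlap is $M_\alpha=M+\sin\alpha\,ev^\top$, which has one additional singular value $|\sin\alpha|$ with right singular vector $v$. By (2) and (3),
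$$
L\big(u(M_\alpha),W_\alpha\big)=L(\theta)-\tfrac12\alpha^2|Y^\top v|^2+O(\alpha^4).
$$
The tangent vector $w$ of this curve in $\mathcal X$ thus satisfies $\langle\mathsf Hw,w\rangle=-|Y^\top v|^2$. Since $\mathsf H\succeq0$, we get $Y^\top v=0$ and $\mathsf Hw=0$. As $v\in\ker M$ was arbitrary, Lemma 3.1 now gives i).

Let $P$ have as columns $k$ orthonormal left singular vectors for the nonzero singular values of $M$, followed by $e$. Let $P'$ have the corresponding right singular vectors, followed by $v$. Define
$$
h(f',W')=\det(P^\top W'^\top W_*P').
$$
All singular values of an overlap are at most one, so $|h|\le\sigma_{k+1}$. Along the curve above, $h=\sigma_1\cdots\sigma_k\sin\alpha$. Hence $dh(\theta)w\ne0$. ∎

**Remark 3.** Both kinds of saddles occur for $q=r=1$. If $f_*=h_2$, then the points with $f=0$ and $M=0$ belong to $\mathrm{Crit}_0$. If $f_*(z)=z$ and $f(z)=\alpha z$, the flow is $\dot\alpha=\lambda(M-\alpha)$, $\dot M=\alpha(1-M^2)$. The origin is then a hyperbolic saddle whose stable curve contains points with $M\neq0$. An initial overlap of full rank therefore does not suffice for convergence to a global minimum.

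## 4. An Invariant of the Joint Flow

Assume $f_0\in H^1$, and measure the lag of the link by $E=\nabla(f-u)$. By (1), $D=(MY+E)Y^\top$. By (4), $\dot M=D-\frac12(DM^\top+MD^\top)M$. Substituting, we obtain the closed system
$$
\dot M=MYa+Eb,\qquad\dot E=-\lambda E-\dot MY-M\dot Y, \tag{9}
$$
where
$$
a=Y^\top(I-Q)-\tfrac12E^\top M,\qquad b=Y^\top\big(I-\tfrac12Q\big).
$$
Note that $\|b\|\le g$ and that the operator $bY$ is positive semidefinite. We also set
$$
\omega_i(\sigma,V)=(1-\sigma_i^2)\,y_i(\sigma,V)\ge0,\qquad\kappa=\min\Big(g,\frac{\lambda}{16g}\Big).
$$

If the link is refitted at every instant, the first equation in (9) holds with $E=0$. It gives $\frac d{dt}\log\sigma_i=\omega_i$, the monotonicity that underlies [5]. The next lemma restores this law at finite $\lambda$, up to constant factors and an integrable error.

**Lemma 4.1 (Shadow of the Overlap).** *Consider a trajectory with $f_0\in H^1$ such that, for some $t_0\ge0$,*
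$$
2g^2\|a\|+\|\dot Y\|\le\lambda\kappa/4\qquad\text{for all }t\ge t_0. \tag{10}
$$
*Then there are, on $[t_0,\infty)$, a $C^1$ curve $\bar M(t)\in\mathbb R^{r\times q}$ and a function $\chi\ge0$ with $\int\chi\le C$, such that:*

*1) $\|\bar M(t)-M(t)\|\le Ce^{-\lambda(t-t_0)/2}$.*

*2) The rank of $\bar M(t)$ is constant.*

*3) Let $\bar\sigma_1\ge\dots\ge\bar\sigma_q$ be the singular values of $\bar M$, and let $\tau_i=\min(\bar\sigma_i,1)$. For almost every $t$ there is a basis $V$ of right singular vectors of $\bar M$ such that every nonzero $\bar\sigma_i$ satisfies*
$$
\tfrac14\omega_i(\tau,V)-\chi\ \le\ \frac d{dt}\log\bar\sigma_i\ \le\ 2\omega_i(\tau,V)+\chi. \tag{11}
$$
*In particular, $\bar\sigma_i(t)\ge e^{-C}\bar\sigma_i(t_0)$ for all $i$ and all $t\ge t_0$.*

*Proof.* The argument has four steps. The first two are a Riccati decoupling, a classical device for singularly perturbed linear systems [7].

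*Step 1: the Riccati equation.* Define a $q\times\infty$ matrix $\Lambda$ by $\Lambda(t_0)=0$ and
$$
\dot\Lambda=-\lambda\Lambda-A\Gamma-\dot Y,\qquad\text{where}\quad\Gamma=Y+\Lambda,\quad A=Ya+\Lambda b. \tag{12}
$$
Equivalently,
$$
\dot\Lambda=-\Lambda(\lambda+b\Gamma)-Ya\Gamma-\dot Y .
$$
As long as $\|\Lambda\|\le\kappa$, we have $\|\Gamma\|\le2g$ and $\|b\Lambda\|\le\lambda/16$. Since $bY\succeq0$, every solution of $\dot X=-X(\lambda+b\Gamma)+F$ then satisfies
$$
\|X(t)\|\le e^{-\lambda(t-t_0)/2}\|X(t_0)\|+\int_{t_0}^te^{-\lambda(t-t')/2}\|F(t')\|\,dt'. \tag{13}
$$
By (10) and (13), $\|\Lambda\|\le\kappa/2$ on any such interval. So $\Lambda$ exists and obeys this bound for all $t\ge t_0$. Condition (10) also gives $\|a\|\le\lambda/(8g)$, whence $\|A\|\le\lambda/4$.

*Step 2: the shadow.* Put $R=E-M\Lambda$. The first equation in (9) becomes
$$
\dot M=MA+Rb .
$$
The second equation in (9) and (12) give
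$$
\dot R=-\lambda R-(\dot M-MA)\Gamma=-R(\lambda+b\Gamma). \tag{14}
$$
By (13), $\|R(t)\|\le Ce^{-\lambda(t-t_0)/2}$. Let $\Phi$ solve $\dot\Phi=\Phi A$ with $\Phi(t_0)=I$, so that $\|\Phi(t')^{-1}\Phi(t)\|\le e^{\lambda|t-t'|/4}$. Define
$$
\bar M(t)=M(t)+\int_t^\infty R(t')\,b(t')\,\Phi(t')^{-1}\Phi(t)\,dt'. \tag{15}
$$
The integral converges and satisfies the bound in 1). Differentiating (15) gives $\frac d{dt}\bar M=\bar MA$. Hence $\bar M(t)=\bar M(t_0)\Phi(t)$, which proves 2).

*Step 3: positivity of $\Gamma Y^\top$.* Define a bounded operator $\Xi$ by
$$
\dot\Xi=-\Xi(\lambda+b\Gamma)-a\Gamma,\qquad\Xi(t_0)=0 .
$$
Since $\|a\Gamma\|\le\lambda/4$, estimate (13) gives $\|\Xi\|\le\frac12$. The matrix $\Delta=\Lambda-Y\Xi$ vanishes at $t_0$ and satisfies
$$
\dot\Delta=-\Delta(\lambda+b\Gamma)-\dot Y(I+\Xi).
$$
By (13), Young's convolution inequality and (5),
$$
\int_{t_0}^\infty\|\Delta\|^2\le\frac9{\lambda^2}\int_{t_0}^\infty\|\dot Y\|^2\le C\int_0^\infty\|\dot M\|_F^2\le C. \tag{16}
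$$
Now $\Gamma=Y(I+\Xi)+\Delta$. For every unit vector $v$, it follows that
$$
\tfrac14|Y^\top v|^2-\|\Delta\|^2\ \le\ v^\top\Gamma Y^\top v\ \le\ 2|Y^\top v|^2+\|\Delta\|^2. \tag{17}
$$

*Step 4: the singular values.* The matrix $\bar Q=\bar M^\top\bar M$ has derivative $\bar QA+A^\top\bar Q$. Its ordered eigenvalues are locally Lipschitz. Their right derivatives are the eigenvalues of this derivative compressed to the eigenspaces of $\bar Q$ [14, Ch. II]. For almost every $t$, there is thus an orthonormal eigenbasis $V$ of $\bar Q$ with
$$
\frac d{dt}\bar\sigma_i^2=2\bar\sigma_i^2\,v_i^\top Av_i\qquad\text{for all }i .
$$
Substituting $E=M\Lambda+R$ in the definition of $a$ gives
$$
A=\Gamma Y^\top(I-Q)+\tfrac12\big(\Lambda Y^\top-Y\Lambda^\top\big)Q-\tfrac12YR^\top M. \tag{18}
$$

Write $\eta=e^{-\lambda(t-t_0)/2}$. Let $\hat M$ have the singular vectors of $\bar M$ and the singular values $\tau_i$. Since $\|M\|\le1$, we have $\|\hat M-M\|\le2\|\bar M-M\|=O(\eta)$. The maps $M\mapsto Q$ and $M\mapsto Y$ are Lipschitz on the unit ball, so
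$$
Qv_i=\tau_i^2v_i+O(\eta),\qquad|Y^\top v_i|^2=y_i(\tau,V)+O(\eta).
$$
The matrix $\Lambda Y^\top-Y\Lambda^\top$ is skew-symmetric, and $\|R\|=O(\eta)$. Hence (18) yields
$$
v_i^\top Av_i=(1-\tau_i^2)\,v_i^\top\Gamma Y^\top v_i+O(\eta).
$$
By (17), this is (11) with $\chi=\|\Delta\|^2+C\eta$. By (16), $\int\chi\le C$. ∎

Condition (10) holds from the start when $\lambda$ is large. Near a degenerate saddle it holds for every $\lambda$, and this gives the following result.

**Proposition 4.2 (Rank Is Lost Exponentially Fast).** *Let $\lambda>0$. If a trajectory with $f_0\in H^1$ converges to a point of $\mathrm{Crit}_k$, then $\sigma_{k+1}(t)=O(e^{-\lambda t/2})$.*

*Proof.* The limit is an equilibrium, so $\dot M\to0$ and $\dot Y\to0$. By (9), $E\to0$. Proposition 3.2 i) then gives $a\to0$, so (10) holds for some $t_0$.

The shadow $\bar M$ has the same limit as $M$, so $\bar\sigma_{k+1}(t)\to0$. By the last assertion of Lemma 4.1, this forces $\bar\sigma_{k+1}(t_0)=0$. The rank of $\bar M$ is therefore at most $k$ at all times $t\ge t_0$. Thus $\sigma_{k+1}\le\|M-\bar M\|=O(e^{-\lambda t/2})$. ∎

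## 5. On the Basins of Attraction of Saddle Points

### 5.1. A Local Volume Estimate

The next lemma uses the invariant-cone technique of [13]. Its first case is the usual avoidance of strict saddles [15]. We include that case because $\mathcal X$ may be infinite-dimensional.

**Lemma 5.1 (Null Basins).** *Let $\theta$ be a critical point and let $\rho>0$. Suppose that one of the following holds:*

*(a) $\mathsf H$ has a negative eigenvalue, and $h=0$;*

*(b) $\mathsf H\succeq0$, and $h$ is a $C^1$ function such that $dh(\theta)$ does not vanish identically on $\ker\mathsf H$.*

*Then $\theta$ has a closed neighborhood $U$ such that, under every admissible law, the following event has probability zero: the trajectory eventually stays in $U$, and $h=O(e^{-\rho t})$ along it.*

*Proof.* We use product charts, which are translations on $\mathcal H$ and smooth charts on $\mathrm{St}(d,r)$. Let $\mu\le0$ be the smallest eigenvalue of $\mathsf H$. Let $N$ be its eigenspace, $m=\dim N<\infty$, and $\pi$ the orthogonal projection on $N$. The rest of the spectrum lies in $[\mu+\zeta,\infty)$ for some $\zeta>0$. For $\nu\in(0,1]$, consider the cone
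$$
\mathcal C=\{x:\ |x-\pi x|\le\nu|\pi x|\}.
$$

In case (a), take $\nu=1$. In case (b), fix a unit vector $w\in N$ with $dh(\theta)w\ne0$. For $\nu$ small and $U$ a small closed ball around $\theta$, we have, for $x,x'\in U$,
$$
|h(x)-h(x')|\ge c\,|\pi(x-x')|\qquad\text{if }x-x'\in\mathcal C\text{ and }\pi(x-x')\in\mathbb Rw. \tag{19}
$$
Choose $\varepsilon>0$ with $4\varepsilon<\zeta\nu$, and such that $\mu+2\varepsilon<0$ in case (a) and $2m\varepsilon<\rho$ in case (b). Shrink $U$ so that, on $U$, the vector field differs from $x\mapsto-\mathsf Hx$ by an $\varepsilon$-Lipschitz map.

Consider the difference of two trajectories that stay in $U$. Let $n_1$ and $n_2$ be the norms of its components in $N$ and $N^\perp$. Then
$$
\dot n_1\ge-\mu n_1-\varepsilon(n_1+n_2),\qquad\dot n_2\le-(\mu+\zeta)n_2+\varepsilon(n_1+n_2).
$$
When $n_2=\nu n_1>0$, we get $\dot n_2-\nu\dot n_1\le(4\varepsilon-\zeta\nu)n_1<0$. Hence a difference that lies in $\mathcal C$ remains in $\mathcal C$, and it then satisfies
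$$
\dot n_1\ge-(\mu+2\varepsilon)n_1. \tag{20}
$$

Let $\varphi_t$ be the flow. The event in the statement is the union, over integers $n\ge1$, of the closed sets
$$
\mathcal B_n=\{x:\ \varphi_t(x)\in U\text{ and }|h(\varphi_t(x))|\le ne^{-\rho t}\text{ for all }t\ge n\}.
$$
Since $\mathcal X$ is separable, it suffices to show that each $x_0\in\mathcal B_n$ has a neighborhood in which $\mathcal B_n$ is null.

The derivative $d\varphi_n(x_0)$ is invertible. Approximate $d\varphi_n(x_0)^{-1}N$ by an $m$-dimensional space $N'$ of tangent vectors whose $\mathcal H$-components are polynomials. If the approximation is close enough, there is a closed ball $O$ around $x_0$ such that, for $x,x'\in O$ with $x-x'\in N'$,
$$
\varphi_n(x)-\varphi_n(x')\in\mathcal C,\qquad|\pi(\varphi_n(x)-\varphi_n(x'))|\ge c|x-x'|.
$$
Let $\Sigma$ be the intersection of $\mathcal B_n\cap O$ with a translate of $N'$. It is compact. By (20), for $t\ge n$ the map $\pi\circ\varphi_t$ is injective on $\Sigma$, and its inverse is $Ce^{(\mu+2\varepsilon)t}$-Lipschitz. Therefore
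$$
\operatorname{vol}_m(\Sigma)\le Ce^{m(\mu+2\varepsilon)t}\operatorname{vol}_m\big(\pi\varphi_t(\Sigma)\big).
$$

The set $\pi\varphi_t(\Sigma)$ lies in the bounded set $\pi(U)$. In case (a), the right-hand side therefore tends to zero. In case (b), inequality (19) shows that each line parallel to $w$ meets $\pi\varphi_t(\Sigma)$ in a set of diameter at most $Ce^{-\rho t}$. The right-hand side is then $O(e^{(2m\varepsilon-\rho)t})$, which also tends to zero.

So $\operatorname{vol}_m(\Sigma)=0$ for every translate of $N'$. The space $N'$ involves only $W$ and the Hermite coefficients up to some finite degree. By Fubini's theorem, every section of $\mathcal B_n\cap O$ obtained by fixing the higher coefficients is Lebesgue-null. Admissibility concludes the proof. ∎

### 5.2. Proof of Theorem 2.5

Apply Lemma 5.1 with $\rho=\lambda/2$. At each point of $\mathrm{Crit}_-$ use case (a). At each point of $\mathrm{Crit}_k$ use case (b), with the function $h$ of Proposition 3.2. By separability, each class is covered by the interiors of countably many of the resulting neighborhoods, centered at points of that same class.

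Consider a trajectory with $f_0\in H^1$ whose limit lies in one of these classes. It eventually stays in one of the neighborhoods chosen for that class. If the class is $\mathrm{Crit}_k$, Propositions 3.2 and 4.2 give in addition
$$
|h|\le\sigma_{k+1}=O(e^{-\lambda t/2})
$$
along the trajectory. Its initial condition therefore belongs to one of countably many null events.

By Proposition 2.3, the trajectory thus converges almost surely to a critical point with $\operatorname{rank}M=q$. By Lemma 3.1, that point has $L=0$ and $Q=I$, and $Q=I$ means $\operatorname{span}W_*\subset\operatorname{span}W_\infty$. Finally, $\sigma_q\ge\frac12$ for large $t$, and Proposition 2.4 gives the exponential decay. ∎

## 6. On the Learning Time in High Dimension

### 6.1. The Initial Shadow

**Lemma 6.1 (Dependence on the Initial Overlap).** *Fix $f_0\in\mathcal H\cap H^1$ and let $d\ge r+q$. There is $\lambda_0$ as in Theorem 2.6 such that, for $\lambda\ge\lambda_0$, condition (10) holds with $t_0=0$ for every $W_0$. Moreover, $\bar M(0)=M_0+\psi(M_0)$, where $\psi$ is $\frac12$-Lipschitz for the Frobenius norm on $\{\|M_0\|\le1\}$.*

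*Proof.* In this proof the constants do not depend on $\lambda$. The bound on $\nabla f$ stated after (4) shows that $E$, $a$, $\dot M$ and $\dot Y$ are bounded by $C$. For $\lambda\ge16g^2$ we have $\kappa=g$, so (10) holds for large $\lambda$.

Equations (9) and (12) form an autonomous system for $(M,E,\Lambda)$ that does not involve $d$. Its initial value $(M_0,\ \nabla f_0-M_0Y(M_0),\ 0)$ is a Lipschitz function of $M_0$. Since $\|\Lambda\|\le g$, its solutions stay in a bounded set independent of $\lambda$. The parameter $\lambda$ appears only in the dissipative terms $-\lambda E$ and $-\lambda\Lambda$, and all the other terms are $C$-Lipschitz on that set. By Grönwall's inequality, $(M,E,\Lambda)(t)$ is a $Ce^{Ct}$-Lipschitz function of $M_0$. The same is then true of the bounded quantities $b$, $\Gamma$ and $A$.

Put $\tilde R=e^{\lambda t}R$. By (14),
$$
\tfrac{d}{dt}\tilde R=-\tilde R\,b\Gamma,\qquad\tfrac d{dt}\Phi^{-1}=-A\Phi^{-1}.
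$$
A second use of Grönwall's inequality shows that $\tilde Rb\Phi^{-1}$ is $Ce^{Ct}$-Lipschitz in $M_0$. By (15),
$$
\psi(M_0)=\int_0^\infty e^{-\lambda t}\,\tilde Rb\Phi^{-1}\,dt .
$$
Its Lipschitz constant is at most $C/(\lambda-C)$, which is at most $\frac12$ for large $\lambda$. ∎

**Lemma 6.2 (Anti-Concentration).** *In the setting of Theorem 2.6, for every $\varepsilon>0$,*
$$
\mathbb P\big(\bar\sigma_q(0)\le\varepsilon d^{-1/2}\big)\le C\varepsilon .
$$

*Proof.* The matrix $M_0$ is distributed as the $r\times q$ corner of a Haar orthogonal matrix. Its density on $\{\|M\|<1\}$ is proportional to $\det(I-M^\top M)^{(d-r-q-1)/2}$ [12, Ch. 7]. This expression is at least $\frac12$ when $\|M\|_F\le d^{-1/2}$, and at most $e^{-d\|M\|_F^2/4}$ everywhere. The density is therefore at most $Cd^{rq/2}e^{-d\|M\|_F^2/4}$.

Tile $\mathbb R^{r\times q}$ by cubes of side $d^{-1/2}$. By Lemma 6.1, the map $K=\mathrm{id}+\psi$ sends the part of each cube lying in its domain into a cube of side $Cd^{-1/2}$, and $K^{-1}$ is $2$-Lipschitz.

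We use the column-distance argument for the least singular value, as in [19]. If a matrix has least singular value at most $\varepsilon d^{-1/2}$, then one of its columns lies within $\sqrt q\,\varepsilon d^{-1/2}$ of the span of the others. That span is contained in a hyperplane of $\mathbb R^r$. By Fubini's theorem, such matrices occupy a volume at most $C\varepsilon d^{-rq/2}$ in any cube of side $Cd^{-1/2}$.

Their preimage under $K$ thus has volume at most $C\varepsilon d^{-rq/2}$ in each cube of the tiling. Multiplying by the bound on the density and summing over the cubes proves the claim. ∎

### 6.2. Proof of Theorem 2.6

*Proof of i).* By Lemmas 4.1 and 6.2, with probability at least $1-\delta$,
$$
\bar\sigma_q(t)\ge\varsigma:=c\,\delta d^{-1/2}\qquad\text{for all }t\ge0,
$$
where we may take $\varsigma\le1$. Define the nonnegative, locally Lipschitz function
$$
\Psi(t)=\sum_{i=1}^q\int_{\tau_i(t)}^1x^{1-2s}\,dx .
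$$
Then $\Psi(0)\le C(\varsigma^{2-2s}+\log(1/\varsigma))$. Note that $\omega_i=0$ when $\tau_i=1$, and that $\dot\tau_i=0$ almost everywhere on $\{\tau_i=1\}$. Hence (11) gives, for almost every $t$,
$$
\dot\Psi\le-\frac14\sum_{i=1}^q\tau_i^{2-2s}\omega_i(\tau,V)+q\,\varsigma^{2-2s}\chi. \tag{21}
$$

Suppose that $\bar\sigma_q(t)\le\frac34$. Let $j<q$ be the number of indices with $\tau_i>\frac34$, and choose $\beta$ as in (8) for $V$ and $j$. Let $i>j$ be the largest index with $\beta_i\ge1$. In the monomial $\tau^{\beta-e_i}$, the factors with index at most $j$ exceed $\frac34$. There are at most $s-1$ other factors, and each is at least $\tau_i$. By (3),
$$
\omega_i(\tau,V)\ge\tfrac7{16}\,B^{-2}\big(\tfrac34\big)^{2B}\,\tau_i^{2s-2}.
$$
At such times, the sum in (21) is therefore at least a positive constant. At all other times it is nonnegative. Integrating (21), we find that the set $\{t:\bar\sigma_q(t)\le\frac34\}$ has measure at most $C(\varsigma^{2-2s}+\log(1/\varsigma))$.

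By Lemma 4.1, $\|\bar M-M\|\le\frac14$ for $t\ge C$. So the set $\{t:\sigma_q(t)<\frac12\}$ has measure at most $T$. On that set $\dot L\le0$, and outside it $\dot L\le-cL$ by Proposition 2.4. This proves i).

*Proof of ii).* Since $T_1=0$, we have $Y=0$ and $b=0$ at $M=0$. By (9) and (15), $\psi(0)=0$. Hence $\bar\sigma_1(0)\le\frac32\|M_0\|_F$. As $\mathbb E\|M_0\|_F^2=rq/d$, Markov's inequality gives, with probability at least $1-\delta$,
$$
\bar\sigma_1(0)\le\xi:=\tfrac32\sqrt{rq/(\delta d)} .
$$
Every nonconstant Hermite component of $f_*$ has degree at least $s$, so $\omega_1\le g^2\bar\sigma_1^{2s-2}$. Let $C_1$ be a constant with $C_1\ge\exp(1+\int\chi)$. By the upper bound in (11), $\bar\sigma_1\le C_1\xi$ up to the time
$$
t_1=(2g^2)^{-1}(C_1\xi)^{2-2s}=c(\delta d)^{s-1}.
$$
For $\delta d$ large, it follows that $\sigma_1(t_1)\le C_1\xi+Ce^{-\lambda t_1/2}\le\frac12$. By (2), $L(t_1)\ge\frac38\operatorname{Var}f_*$. Since $L$ is nonincreasing, this proves ii). ∎

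## 7. Conclusion

Global convergence in Gaussian multi-index regression does not require a separation of timescales. At every ratio of learning rates, the joint flow reaches a global minimum from almost every initialization. Above a dimension-free ratio, it does so in the time predicted by the leap exponent. Both results come from the shadow of the overlap, whose rank is conserved and whose singular values follow the two-timescale law up to constant factors and an integrable error.

Our results concern the population loss in continuous time. Within that setting, two questions remain open. For $\lambda<\lambda_0$ we prove convergence but no bound in terms of $d$, because condition (10) may fail while the trajectory travels between saddles. For $p=\infty$ we use the analyticity given by Assumption 2 to show that trajectories converge. Rougher targets are covered here only through polynomial links of arbitrary finite degree.
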